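# Lower bounds on the cost of computing dyadic classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized dyadic tree estimator of Blanchard, Schäfer and Rozenholc is computed in time about $n(k+1)^d$, for $n$ points in dimension $d$ and at most $k$ cuts per axis. We prove two kinds of limits on improving this cost. The first is a reduction from satisfiability of circuits of polylogarithmic depth. Unless randomized algorithms can beat exhaustive search on such circuits by an exponential factor, the exponent $d$ cannot be replaced by $(1-\varepsilon)d$. For fixed $k$, this holds for every estimator that returns a dyadic tree with not much more than $n$ leaves and satisfies a weak oracle inequality. For $k=\lceil\log_2 n\rceil$, it holds for approximate minimization of the penalized loss. The second kind of limit needs no complexity assumption and concerns $(\min,+)$ dynamic programs for the weighted classification loss. For fixed $d$, a uniform random design and $k\ge\log_2 n$, the smallest such program has expected size $\Theta(n\log^{d-1}n)$.

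## 1 General setup

### 1.1 Introduction

Blanchard, Schäfer and Rozenholc [1] prove oracle inequalities for dyadic trees with freely chosen split directions, and compute their estimator exactly with a dictionary of non-empty bins. Each observation lies in $(k+1)^d$ bins, so the method is confined to moderate dimensions. Their paper ends by proposing partly greedy heuristics as a way to go further.

We ask how much time can be saved without giving up the guarantees. Section 2 treats arbitrary algorithms when the dimension grows. Section 3 treats dynamic programs, for which we find the exact order of complexity in each fixed dimension.

### 1.2 Related work and novelty of the results

The algorithm of [1] builds on Donoho [2] and is developed further in [3]. To our knowledge, the only earlier lower bound involving $k$ is Proposition 1 of [1], which concerns that particular algorithm.

For Boolean features, which is the case $k=1$, reductions from set cover and vertex cover show that small trees are hard to find or to learn [4–7]. For real features, Kobourov et al. [8] exclude time $f(d)n^{o(d/\log d)}$ under the exponential time hypothesis. These results do not determine the constant in the exponent. For exact minimization with $k=1$, the base 2 follows from the strong exponential time hypothesis, by combining the set cover reduction with [9]. Both hypotheses were, however, refuted in 2026 (see [10, 11]).

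We start instead from general circuits of polylogarithmic depth, following Abboud et al. [12]. The reduction has to meet three demands. It must store almost $\log_2(k+1)$ variables in each coordinate, evaluate a whole circuit with a negligible number of further coordinates, and withstand trees that are inexact and far from minimal. It uses several known ideas:

- hitting sets and parity blocks [4–6];
- the encoding of groups of variables by words of constant weight [9];
- the multiplicity codes of Kopparty, Saraf and Yekhanin [13];
- the encoding of a formula game in the order of queries, which Loff and Milovanov [14] use for decision tree depth.

Section 3 belongs to the theory of monotone and tropical circuits [15–18]. Theorem 3(b) applies the Sidon set argument of [17, 18] to a new family, and Lemma 1 is a weighted variant of that argument. Chazelle [19] has a bound of similar shape to Theorem 3(a) for off-line range searching, where many sums must be output. Our problem has a single output.

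### 1.3 Dyadic trees and digits

We use two classes, 0 and 1, and $\mathcal X=[0,1)^d$. A cut along an axis reveals the next binary digit of that coordinate. A dyadic tree is thus a decision tree that reads digits, and reads those of each coordinate in order. The *depth vector* of a bin lists the number of digits read on each axis, and its *depth* is their sum.

Let $\mathcal M_k$ be the set of dyadic trees that read at most $k$ digits per coordinate. For a tree $m$, let $|m|$ be its number of leaves and $\mathcal C_m$ the set of classifiers constant on its leaves. The estimators of [1] minimize over $\mathcal M_k$ the criterion

$$P_n\ell(\widehat f_m)+A|m|/n. \tag{1}$$

Here $\widehat f_m$ is fitted leaf by leaf, and $\ell$ is the classification, square or minus-log loss. In the last case the fitted probabilities are smoothed to lie in $[\rho,1-\rho]$, and we assume $\rho\le 1/(4n)$. We write $\mathbf{err}$ for the probability of misclassification.

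### 1.4 The satisfiability exponent

Let $\sigma_{\rm NC}$ be the infimum of the numbers $\sigma$ with the following property. For every $c$, a bounded-error randomized algorithm decides in time $\mathcal O(2^{\sigma N})$ whether a circuit with $N$ inputs, fan-in two and depth $(\log N)^c$ is satisfiable.

Exhaustive search gives $\sigma_{\rm NC}\le1$. Equality is a randomized form of the hypothesis NC-SETH of [12], which to our knowledge remains open. A subexponential algorithm for 3-SAT does not directly affect it, because the usual translation of a circuit into clauses adds a variable for each gate. We state our results as inequalities, valid whatever the value of $\sigma_{\rm NC}$.

## 2 Results for arbitrary algorithms

### 2.1 Estimators with an oracle inequality

A possibly randomized algorithm is a *tree estimator with slack* $K=K(n,d)$ if it has two properties for all $n\ge3$ and all $d$. First, it returns a labelled dyadic tree $\widehat f$, of any depth, with at most $Kn$ leaves. Second, it satisfies

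$$E\,\mathbf{err}(\widehat f)\le K\inf_{m\in\mathcal M_k,\ f\in\mathcal C_m}\Big(\mathbf{err}(f)+\frac{|m|}{n}\Big)^{1/2} \tag{2}$$

whenever $X$ lies on the grid of mesh $2^{-k}$ and $Y$ is a function of $X$.

All three estimators of [1] qualify, with $K=(2d\log n)^C$, when $k=\mathcal O(\log n)$. They never split an empty bin, so they have at most $ndk+1$ leaves. For the classification loss, (2) follows from Theorem 1 of [1] with margin $\eta_0=1$. For the other losses we use the plug-in classifier, whose error is at most twice the risk. Conversely, a classifier with error $e$ gives a conditional probability on the same tree with risk at most $2\sqrt e$, so Theorems 2–3 of [1] imply (2).

**Theorem 1.** *Let $C,\tau>0$ and $\sigma\ge0$.*

*(a) Fix $k\ge1$. If a tree estimator with slack $(2d\log n)^C\exp(d^{1-\tau})$ runs in time $\mathcal O\big((nd)^C(k+1)^{\sigma d}\big)$, then $\sigma\ge\sigma_{\rm NC}$.*

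*(b) Let $k=\lceil\log_2n\rceil$. If a tree estimator with slack $(2d\log n)^C$ runs in time $\mathcal O\big(n^C2^{Cd}(\log_2n)^{\sigma d}\big)$, then $\sigma\ge\sigma_{\rm NC}/2$.*

The dictionary algorithm has $\sigma=1$. If $\sigma_{\rm NC}=1$, part (a) shows that no tree estimator of this kind has a smaller base, even on noiseless data and even if it never looks at criterion (1).

The slack in (a) is nearly the largest possible. For $0<\delta\le1/2$, force one initial cut on each of $j=\lceil\delta d\rceil$ axes. Every tree has a refinement of this form with at most $2^j$ times as many leaves, so Theorem 1 of [1] gives slack $2^{\delta d}(2d\log n)^C$. Each point now lies in only $k^j(k+1)^{d-j}$ relevant bins, and the base is smaller than $k+1$.

### 2.2 Approximate minimization

For $k$ of order $\log n$, the choice discussed in [1], we obtain the full exponent for algorithms that approximately minimize (1).

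**Theorem 2.** *Let $C>0$, $\sigma\ge0$ and $k=\lceil\log_2n\rceil$. Take any of the three losses, and any penalty level $A=A(n,d)$ with $1\le A\le(2d\log n)^C$. Suppose that on every sample, with probability at least $2/3$, an algorithm minimizes (1) within a factor $K(n)$, where $\log K(n)\le(\log n)^{o(1)}$. If it runs in time $\mathcal O\big(n^C2^{Cd}(\log_2n)^{\sigma d}\big)$, then $\sigma\ge\sigma_{\rm NC}$.*

Theorems 1–2 are proved in Appendix A.

## 3 Results for dynamic programs

**The model.** In fixed dimension the factor $n^C$ absorbs every power of $\log n$, so a finer model is needed. Fix a design $x_1,\dots,x_n$ and a number $A>0$. Let $w_{i,y}\ge0$ be the cost of predicting $y$ at $x_i$, and put

$$V(w)=\min_{m\in\mathcal M_k,\ f\in\mathcal C_m}\Big(\sum_{i}w_{i,f(x_i)}+A|m|\Big).$$

A *program* is a circuit of binary $\min$ and $+$ gates, with real constants, that computes $V(w)$ for all real $w\ge0$. It may depend arbitrarily on the design and on $A$, so preprocessing of the design is free. For the classification loss, the recursion of [1] is such a program. Let $\Sigma$ be the least number of gates in a program.

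**Theorem 3.** *(a) Fix $d$. Let $n\ge2$ and $k\ge\log_2n$, and let the design be i.i.d. uniform on $[0,1)^d$. Then*

$$E\,\Sigma=\Theta(n\log^{d-1}n),$$

*with constants depending only on $d$.*

*(b) For all $d\ge2$ and $k\ge1$, there is a design of at most $(dk+1)^2$ points with $\Sigma\ge(k+1)^d/2$.*

In this model, therefore, the order $n\log^dn$ given in [1] can be improved by exactly one logarithm.

**A combinatorial lemma.** A *derivation* in a circuit starts at the output and follows one input of each $\min$ gate and both inputs of each $+$ gate. It yields a term $c+\langle a,w\rangle$, where $a$ is a vector of nonnegative integers. The *coefficient* of $a$ is the least $c$ that occurs with it, or $+\infty$ if there is none.

**Lemma 1.** *Consider a $(\min,+)$ circuit with $s$ gates in variables $(u_i)$, and disjoint index sets $I,J$. Join $i\in I$ to $j\in J$ when the coefficient of $u_i+u_j$ is at most a given threshold. Then at most $6s$ edges of this bipartite graph lie in no 4-cycle.*

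*Proof.* Let $c_z(i)$ be the coefficient of $u_i$ at node $z$. For each edge $(i,j)$ fix an optimal derivation. It contains a gate $v'+v''$ where the two variables part, a path from $v'$ to $u_i$, and a path from $v''$ to $u_j$.

If $z$ lies on the first path and $c_z(i')\le c_z(i)$, then replacing the derivation below $z$ shows that $(i',j)$ is an edge. The same can be done on the second path, or on both at once. So if $(i,j)$ is in no 4-cycle, either $j$ is the unique minimizer of $c_{v''}$ on $J$, or $i$ is the unique minimizer of $c_{v'}$ on $I$. By symmetry it suffices to show that at most $3s$ such edges are of the first kind.

For fixed $j$, take the union of the paths from $v'$ to $u_i$ over these edges. Call a gate a *fork* for $j$ if this union uses both of its input wires. The number of endpoints $u_i$ is at most the number of starting nodes plus the number of forks. A $+$ gate, together with an ordering of its inputs, determines $j$. Hence there are at most $2s$ starting nodes in total over all $j$.

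Suppose $z$ is a fork for both $j$ and $j'\ne j$. Then $z$ lies on the paths of edges $(i_1,j),(i_2,j),(i_3,j'),(i_4,j')$, with $i_1\ne i_2$ and $i_3\ne i_4$. We may assume that $c_z(i_3)$ is the largest of the four coefficients. Then $(i_1,j')$ and $(i_2,j')$ are edges, which puts $(i_1,j)$ in a 4-cycle, a contradiction. So there are at most $s$ forks in total. □

**Proof of Theorem 3(a).** For the upper bound, note that a bin with at most one point need never be split. Each other bin costs $\mathcal O(d)$ gates in the recursion of [1], and initialization costs $\mathcal O(n)$. The expected number of bins with at least two points is at most

$$\sum_{t\ge0}(t+1)^{d-1}\min(2^t,n^22^{-t})=\mathcal O(n\log^{d-1}n).$$

For the lower bound, identify a labelling $f$ of the design with the 0–1 vector that selects the variables $w_{i,f(x_i)}$. Let $\operatorname{size}(f)\le\infty$ be the least number of leaves of a tree in $\mathcal M_k$ realizing $f$.

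*Coefficients.* Every term of a program involves every index $i$, since $V\to\infty$ when $w_{i,0}=w_{i,1}\to\infty$. Hence $\Sigma\ge n-1$, every term has degree at least $n$, and the terms of degree $n$ are labellings.

The coefficient of $f$ is $A\operatorname{size}(f)$. To see that it is no smaller, set the variables of $f$ to 0 and let the others tend to infinity. For the converse, suppose $f$ is realizable, and set its variables to $t$ and the others to $t^2$. Then $V=nt+A\operatorname{size}(f)$ for large $t$. Some term equals this for infinitely many $t$, and its vector must be $f$.

Put $L=\lceil\log_2n\rceil$. Call $(i,j)$ an edge if the labelling equal to 1 exactly at $x_i,x_j$ has size at most $L+1$. Substitute $w_{i,0}=t$ and $w_{i,1}=t+u_i$ for a large constant $t$, which adds $n$ gates. The edges are then exactly the pairs whose coefficient is at most $nt+A(L+1)$, so Lemma 1 applies. We may assume that $n$ is large.

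*Edges.* A pair is an edge if its smallest common bin has depth $L$ and contains no other point. This has probability

$$\binom{L+d-1}{d-1}2^{-L-d}(1-2^{-L})^{n-2}\ge c_dL^{d-1}/n.$$

*Cycles.* Let $(i,j)$ be an edge, realized by a tree with at most $L$ internal nodes. Let $L-u$ be the depth of the deepest node containing both points. Unless this node is a leaf, the paths from it to the two leaves have total length at most $u+1$. In either case it has a descendant, at most $(u+1)/2$ levels lower, that contains $x_i$ or $x_j$ and no design point other than these two.

Condition on four points including $x_i,x_j$, and fix the depth vector of the node. There are at most $2(u+2)^d$ possible descendants, each of volume at least $2^{-L+(u-1)/2}$. The other $n-4$ points avoid one of them with probability at most

$$\psi(u)=2(u+2)^d\exp(-2^{u/2}/6).$$

Now consider a cycle on four given indices. Its edges give four depth vectors, of depths $L-u_1,\dots,L-u_4$. Let $u=\max_e u_e$, and let $L-v$ be the depth of their coordinatewise minimum. For given $u,v$ there are at most $(L+1)^{d-1}(v+1)^{4d}$ such quadruples.

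In each coordinate, drop the edge that requires the fewest common digits. The three remaining constraints form a path and are independent. So the four points satisfy all the constraints with probability at most $2^{-3L+4u-v}$. The cycle therefore has probability at most

$$2^{-3L}(L+1)^{d-1}\sum_{v\ge0}(v+1)^{4d}2^{-v}\sum_{u\ge0}2^{4u}\psi(u)\le C_dL^{d-1}/n^3.$$

Take $|I|=|J|=\lfloor\gamma n\rfloor$. The expected number of edges in no 4-cycle is at least $(c_d\gamma^2/2-4C_d\gamma^4)nL^{d-1}$. By Lemma 1 it is at most $6(E\Sigma+n)\le18E\Sigma$. Choosing $\gamma=\gamma(d)$ small finishes the proof. □

**Proof of Theorem 3(b).** The design consists of the grid points with at most two nonzero digits, no two of them in the same coordinate. Predicting 1 at the origin has a very large cost. Predicting 0 at a point with exactly one nonzero digit costs $A$. All other costs are zero.

If the leaf of the origin has depth $t$ and label 0, the total cost is at least $A(dk-t)+A(t+1)$. Equality holds exactly when all cuts lie on the path to that leaf and all other leaves have label 1. The optimal labellings thus form a set $O=\{f_a:a\in\{0,\dots,k\}^d\}$, where $f_a$ vanishes exactly on the bin of the origin with depth vector $a$.

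On the design points supported on two given axes, the indicators of the $(k+1)^2$ possible bins are linearly independent. So $f_a+f_{a'}$ determines the unordered pair of projections of $a,a'$ on any two axes. If $a\ne a'$, pairing every axis with one on which they differ recovers $\{a,a'\}$. Thus $O$ is a Sidon set: a sum of two of its elements determines the summands.

Add 1 to all costs, so that $w$ is an interior point with the same optimal labellings. At each $\min$ gate, delete any input that does not attain the minimum at $w$. The vectors that can still be derived have the same convex hull as $O$, namely the superdifferential of $V$ at $w$. They are integer vectors and $O$ consists of 0–1 vectors, so they are exactly the elements of $O$.

Let $X_v$ be the set of vectors derivable at node $v$. If $|X_v|\ge2$, the Sidon property allows at most one $y$ with $y+X_v\subseteq O$. For $f\in O$, descend a derivation of $f$ through nodes with $|X_v|\ge2$ for as long as possible. The descent stops at a $\min$ gate whose chosen input derives a single vector. That wire determines $f$, so $|O|\le2\Sigma$. □

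## 4 Discussion and future directions

If $\sigma_{\rm NC}=1$ and $k$ is fixed, a heuristic that lowers the base $k+1$ must give up the distribution-free oracle inequality, or return something other than a dyadic tree of moderate size. Theorem 1 says nothing about forests or other predictors, nor about special designs.

For $k=\lceil\log_2n\rceil$, we obtain the exponent $d$ for minimization but only $d/2$ for estimation. The loss comes from binomial fluctuations in our construction, and we do not know the true exponent.

Theorem 3 concerns programs that do not branch on the costs and are correct for all nonnegative costs. It would be interesting to extend it to branch-and-bound methods.

## A Proofs of Theorems 1–2

Fix a rational $\varepsilon\in(0,1/10)$ and a polylogarithmic bound on the depth. Asymptotic notation refers to $N\to\infty$. In this appendix $k\le N$ is the number of digits used by the construction.

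Unfold the given circuit into a complete alternating formula with $2D$ levels, where $1\le D\le(\log N)^{\mathcal O(1)}$. Its leaves carry literals $\lambda(e,c)$, for $e,c\in\{0,1\}^D$. An assignment $x$ satisfies it exactly when

$$\exists e_1\,\forall c_1\cdots\exists e_D\,\forall c_D:\quad \lambda(e,c)\text{ is true at }x. \tag{3}$$

A small tree will have to record $x$ in the numbers of digits it reads on the axes, and then win this game.

### Two codes

**Lemma 2.** *There is $\delta>0$ such that, for large $N$, one can compute in polynomial time a list of $N'\le(1+\varepsilon)N$ linear forms on $\mathbb F_2^N$ with the following property. After any $2\delta N'$ forms are deleted, every variable is a sum of at most $N^{\varepsilon/2}$ remaining forms.*

*Proof.* We use the multiplicity codes of [13]. Fix an integer $\mu>2/\varepsilon$, a large integer $s$ and a small $\eta>0$. For $q$ a power of 2, encode a polynomial $P$ in $\mu$ variables over $\mathbb F_q$, of degree less than $(1-\eta)sq$, by its Taylor coefficients of order less than $s$ at all points of $\mathbb F_q^\mu$. Written in bits, this is a binary linear code. As $q\to\infty$, its rate tends to

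$$\frac{(1-\eta)^\mu s^\mu}{s(s+1)\cdots(s+\mu-1)},$$

which exceeds $1/(1+\varepsilon/2)$ for suitable $s,\eta$.

Take the largest $q$ for which the length is at most $\varepsilon N/2$. The length is then $\Omega(N)$. Split the variables into batches, pad the last batch with zeros, and encode each batch systematically. The total length is at most $(1+\varepsilon)N$. For small $\delta$, the deletions damage at most a fraction $\eta/4$ of the points in each copy of the code.

Fix a point $u$. By Markov's inequality, for at least half of the directions $v$, the point $u+tv$ is intact for at least $q-1-\eta q/2\ge(1-\eta)q$ values of $t$. For such a direction, Hermite interpolation determines $P(u+tv)$. Its coefficient of $t^j$ is the value at $v$ of the homogeneous part of degree $j$ in the expansion of $P$ at $u$.

By the Schwartz–Zippel lemma, evaluation at these directions is injective on polynomials of degree less than $s$. Hence a bounded number of the directions already determine all the bits stored at $u$. Each such bit is therefore in the span of $\mathcal O(q\log q)\le N^{\varepsilon/2}$ intact bits. □

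Set

$$\kappa=(k+1)^\varepsilon,\quad r=\lceil D^2\log^4N\rceil,\quad \theta=\lceil\kappa\log^2N\rceil,\quad l=\lfloor(1-3\varepsilon)r\log_2(k+1)\rfloor .$$

A *group* consists of $r$ coordinates with $k$ digits each. For $a\in\{0,\dots,k\}^r$, let $I(a)$ consist of the first $a_i$ digits of coordinate $i$, for all $i$. We call such sets *initial*.

**Lemma 3.** *For large $N$, one can compute in time $(k+1)^{\mathcal O(r)}$ a set of $2^l$ words $a$, all with $|I(a)|=h_0:=\lfloor rk/2\rfloor$, such that distinct words satisfy*

$$|I(a)\setminus I(a')|\ge W:=r(\kappa-1)(\log\kappa)/4 .$$

*Proof.* The middle layer is the largest, so it has at least $(k+1)^r/(rk+1)$ words. For $0<z<1$, an $\ell_1$ ball of radius $2W$ in $\mathbb Z^r$ has at most $z^{-2W}\big(\frac{1+z}{1-z}\big)^r$ points. With $z=(\kappa-1)/(\kappa+1)$ this is at most $\kappa^{2r}$. Greedy selection thus gives at least $(k+1)^{(1-3\varepsilon)r}$ words at mutual distance more than $2W$. □

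Since $\kappa\ge2^\varepsilon$, we have $\theta=o(W)$. Identify the words with strings of $l$ bits, and distribute the forms of Lemma 2 among $G=\lceil N'/l\rceil$ groups. An assignment $x$ then gives a word $a_u(x)$ in each group $u$. The digits of these groups are the *main digits*. Put

$$h=Gh_0,\quad\Delta=2\theta G,\quad h^\pm=h\pm\Delta,\quad p=\frac1{rk},\quad\Lambda=p\Delta,\quad g=\lceil4\Lambda\log_2(1/p)\rceil .$$

These definitions give

$$N^{1-o(1)}\le G=\mathcal O(N/\log^4N),\quad ph\le G,\quad N^{1-o(1)}k^{\varepsilon-1}\le\Lambda\le G,\quad D^2g=o(G). \tag{4}$$

### A query problem

An initial set $J$ in a group *covers* a word $a$ if $|I(a)\setminus J|\le2\theta$. It is *deficient* if it covers no word. It *names* $a$ if it covers $a$ only, and it is *ambiguous* if it covers several words.

A non-deficient set has at least $h_0-2\theta$ digits, and an ambiguous set has at least $h_0+W-4\theta$. So a family of initial sets, one per group and none deficient, has at least $h^-$ digits in total. If it has fewer than $h^+$, then at most $2\Delta/(W-2\theta)\le\delta G/2$ of its sets are ambiguous.

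We define two kinds of subsets of the main digits.

- A *gap* is the complement, within one group, of a deficient set.
- A *refutation* of a literal is built as follows. Choose at most $N^{\varepsilon/2}$ forms whose sum is the variable of the literal. In each group $u$ containing one of them, choose a set $J_u$ that names a word. Require that the value of the sum, read from these words, makes the literal false. The refutation is the union of the complements of the $J_u$ within their groups.

Each gap or refutation has more than $2\theta$ digits in some group.

We add auxiliary Boolean variables, each with a weight. For $1\le j\le D$ there are two *flags* $F_j^0,F_j^1$ and a *question* $Q_j$, all of weight 1, and a variable $B_j$ of weight $2(D-j)+1$. There is also $B_0$, of weight $2D$. Write

$$y_*=Q_1\oplus\dots\oplus Q_D,\qquad y_j=B_j\oplus\bigoplus_{1\le i<j}Q_i\quad(0\le j\le D).$$

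For $Q=c$, let $B(c)$ be the value of $B$ that makes every $y_j$ differ from $y_*$.

A *pattern* is a tuple $(S,F,Q,B)$ of one of the following four types, where $S$ is the set of main digits equal to 1.

| Type | $S$ | Flags equal to 1 | $Q,B$ | Label |
|---|---|---|---|---|
| 1 | empty | none | arbitrary | $y_*$ |
| 2 | a gap | none | arbitrary | $y_0$ |
| 3 | empty | $F_j^0,F_j^1$, for one $j$ | arbitrary | $y_j$ |
| 4 | a refutation of $\lambda(e,c)$ | $F_j^{1-e_j}$, for all $j$ | $c,\ B(c)$ | $1-y_*$ |

The number $M$ of patterns satisfies $\log M\le N^{\varepsilon/2+o(1)}$, and they can be listed in time $2^{o(N)}$.

A *query tree* reads auxiliary variables and main digits, the latter in order within each coordinate. Its run on a pattern is *long* in either of two cases:

- it reads at least $h^+$ main digits and auxiliary weight at least $2D$;
- it reads at least $h^-$ main digits and auxiliary weight at least $2D+1$.

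**Lemma 4.** *If a query tree labels every pattern correctly and has no long run, then the circuit is satisfiable.*

*Proof.* We study the runs on the patterns $\pi_c=(\emptyset,0,c,B(c))$.

*What is read.* The run on $\pi_c$ reads every question, reads a flag of every round $j$, and leaves no group deficient. Otherwise a pattern of type 1, 3 or 2, respectively, would have the same run and the opposite label. Since the run is not long, it reads no further auxiliary variable, and its set $J(c)$ of main digits has size less than $h^+$. Let $e_j(c)$ be the superscript of the flag it reads in round $j$.

*In which order.* Let $t_0$ be the time of the query after which no group is deficient, and let $t_j$ be the time at which the flag of round $j$ is read. We claim that $Q_i$ is read after all of $t_0,\dots,t_i$.

Suppose not, and let $j\le i$ maximize $t_j$. Modify $\pi_c$ as follows. If $j\ge1$, set both flags of round $j$ to 1. If $j=0$, let $S$ be the unread part, just before time $t_0$, of the last deficient group. The run on the new pattern makes the same queries up to and including time $t_j$. These include $h^-$ main digits, $j$ flags and $Q_i$.

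The label $y_j$ of the new pattern changes with each of $Q_1,\dots,Q_{j-1},B_j$, so the run reads these as well. Its weight is then at least $2D+1$. This is a long run, which proves the claim.

It follows that $e_j(c)$ depends only on $c_1,\dots,c_{j-1}$, so $e(\cdot)$ is a strategy in the game (3). It also follows that the set $J^0$ of digits read by time $t_0$ does not depend on $c$.

*Consistency.* Suppose that $\lambda(e(c),c)$ and $\lambda(e(c'),c')$ are opposite literals. At most $\delta G$ groups are ambiguous for $J(c)$ or for $J(c')$. In every other group the two sets name the same word, because both contain $J^0$, which has no deficient group.

By Lemma 2, the common variable of the two literals is a sum of at most $N^{\varepsilon/2}$ forms from these other groups. The named words make one literal false, say the first. This gives a refutation of $\lambda(e(c),c)$ disjoint from $J(c)$. The corresponding pattern of type 4 has the same run as $\pi_c$ and the opposite label, a contradiction.

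Hence some assignment makes all the literals $\lambda(e(c),c)$ true, and it satisfies (3). □

### From patterns to points

Represent each auxiliary variable of weight $v$ by a *block* of $gv+1$ new coordinates. The first digits of these coordinates are its *shares*, and their parity is the value of the variable. A point *encodes* the pattern $\pi$ with noise $Z$ if its main digits equal to 1 form the set $S\triangle Z$, its blocks have the right parities, and its remaining digits are 0. By (4), the total dimension satisfies

$$d\log_2(k+1)\le\Big(\frac{1+\varepsilon}{1-3\varepsilon}+o(1)\Big)N. \tag{5}$$

Call $Z$ *sparse* if it has at most $\theta$ digits in each group. With sparse noise, $S\ne\emptyset$ exactly when some group shows more than $\theta$ ones. The point then determines the label.

Let $\nu$ be the law under which each main digit belongs to $Z$ independently with probability $p$. Then

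$$\nu(Z\text{ is not sparse})\le G/\theta!\le G2^{-\theta}=o(1). \tag{6}$$

For an integer $0\le R\le3G$, put $s_R=2^{2Dg}p^{-R}(1-p)^{R-h}$. By (4), $\log s_R=o(N)$.

**Lemma 5.** *If the circuit is satisfiable, there are a set $H$ of $h$ main digits and a tree in $\mathcal M_k$, with at most $(dk+1)Ms_R$ leaves, that labels correctly every point whose noise is sparse and satisfies $|Z\cap H|\le R$.*

*Proof.* Take a satisfying $x$ and a winning strategy in (3). Let $H$ be the union of the sets $I(a_u(x))$.

The tree first reads $H$. If some group shows more than $\theta$ ones there, it reads $B_0$ and returns $y_0$. Otherwise it plays the rounds in order. In round $j$ it reads the flag $F_j^{e_j}$ chosen by the strategy. If the flag is 1, it reads $B_j$ and returns $y_j$. If the flag is 0, it reads $Q_j$ and continues. After round $D$ it returns $y_*$. Every run reads auxiliary weight exactly $2D$.

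Types 1 and 3 are clearly labelled correctly. So is type 2, since a gap meets $H$ in more than $2\theta$ digits.

For type 4, every $y_j$ equals the label, so an error can occur only if the tree returns $y_*$. In that case $S$ meets $H$ in at most $2\theta$ digits per group. Each $J_u$ in the refutation then names $a_u(x)$, so $\lambda(e,c)$ is false at $x$. But all flags read were 0, so the strategy played $e$ against $c$. This contradicts the choice of a winning strategy.

The points in question follow at most $M2^{2Dg}\sum_{j\le R}\binom hj\le Ms_R$ paths, each of length at most $dk$. Turning every node that they do not visit into a leaf gives the bound on the size. □

Conversely, any labelled dyadic tree $T$ can be simulated by a query tree $T_{Z,\xi}$, given a noise $Z$ and an array $\xi$ of bits:

- A main digit is read from the pattern, and flipped if it lies in $Z$.
- In a block of $gv+1$ shares, the first $gv$ shares requested are answered from $\xi$. For the last one, the auxiliary variable is read and the parity is completed.
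- All other digits are answered 0.

For uniform $\xi$, the leaf reached has the same law as for a point with uniformly chosen valid shares.

Call a long run *rich* if at least $R-3\Lambda$ of its first $h^-$ main digits are flipped and, in case it reads $h^+$ main digits, at least $R$ of the first $h^+$ are flipped.

**Lemma 6.** *Fix a pattern and let $\xi$ be uniform. Suppose that each of the first $h^+$ main digits read is flipped with probability $p$, independently of $\xi$ and of the earlier flips. Then the run is long and rich with probability at most $|T|e^{-\Lambda}/s_R$.*

*Proof.* Given the pattern, the leaf of $T$ determines the run and its flips. A leaf with a rich long run of the first kind has probability at most

$$2^{-2Dg}p^R(1-p)^{h^+-R}=(1-p)^\Delta/s_R\le e^{-\Lambda}/s_R .$$

For the second kind, the probability is at most

$$2^{-(2D+1)g}p^{R-3\Lambda}(1-p)^{h^--R}\le p^\Lambda e^{2\Lambda}/s_R\le e^{-\Lambda}/s_R .$$

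Summing over the leaves gives the claim. □

### Proof of Theorem 1

In case (a) use the given $k$. In case (b) run the construction with $k=\lfloor\sqrt N\rfloor$. Put $\Gamma=\Lambda^2/G\le\Lambda$. By (4), $\Gamma\ge N^{1-o(1)}$ in case (a) and $\Gamma\ge N^{\varepsilon-o(1)}$ in case (b).

Take $R=\lceil ph+\Lambda/2\rceil$, and let $n$ be a power of 2 between $s_Re^{\Lambda/2}$ and $4s_Re^{\Lambda/2}$. Then $n=2^{o(N)}$ and $\log(KM)=o(\Gamma)$. In case (b) we have $\log_2n\ge\Lambda/2\ge k$, so the tree of Lemma 5 is admissible in (2).

Draw a uniform pattern, a noise $Z$ from $\nu$ conditioned on being sparse, and uniform valid shares. Let $X$ be the resulting point and $Y$ the label of the pattern. Then $Y$ is a function of $X$. Run the estimator on $n$ independent examples, and accept if its tree makes no error on $10M$ further examples.

We use the Chernoff bound $2\exp(-t^2/(2\mu+t))$ for a deviation $t$ of a binomial variable with mean $\mu$. For $\mu\le2G$ and $t=\Lambda/2$, this is at most $2e^{-\Gamma/20}$. By (6), conditioning on sparsity at most doubles any probability.

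- *Satisfiable case.* The tree of Lemma 5 has error at most $4e^{-\Gamma/20}$ and at most $(dk+1)Me^{-\Lambda/2}n$ leaves. By (2), $E\,\mathbf{err}(\widehat f)=o(1/M)$. We accept with probability $1-o(1)$.

- *Unsatisfiable case.* Let $T$ be any tree with at most $Kn$ leaves. By Lemma 4, for every $(Z,\xi)$ the query tree $T_{Z,\xi}$ errs or has a long run on some pattern. Hence $\mathbf{err}(T)+P(\text{long})\ge1/M$. Under $\nu$, the flips met along a run are independent Bernoulli variables. A long run that is not rich therefore requires a deviation of at least $\Lambda/2$ among the first $h^-$ or the first $h^+$ of them. With Lemma 6 we get
$$P(\text{long})\le8Ke^{-\Lambda/2}+8e^{-\Gamma/20}=o(1/M).$$
Thus $\mathbf{err}(T)\ge1/(2M)$, and we accept with probability at most $e^{-5}$.

In case (a) the procedure takes time $2^{o(N)}(k+1)^{\sigma d}$. In case (b) we have $d=o(N)$ and $\log_2n\le N\le(k+1)^2$, so it takes time $2^{o(N)}(k+1)^{2\sigma d}$. Apply (5) and let $\varepsilon$ tend to 0. □

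### Proof of Theorem 2

Take $k=\lfloor\varepsilon N\rfloor$ and $n=2^k$. Both $\Lambda$ and $\theta$ are at least $N^{\varepsilon-o(1)}$, so both dominate $\log(KMN)$. Let $R$ be a mode of the binomial law with parameters $h^+$ and $p$.

List all labelled points that encode a pattern with sparse noise of total size at most $R$. There are at most $M(dk+1)^R2^{\mathcal O(D^2g)}=2^{o(N)}$ of them. Repeat them as evenly as possible to form a sample of size $n$, so that each occurs $n^{1-o(1)}$ times.

Call a tree *pure* if no leaf contains sample points of both classes. Run the algorithm, and accept if its tree is pure and has at most $s_Re^{\Lambda/2}$ leaves.

- *Satisfiable case.* Lemma 5 gives a pure tree with at most $s=(dk+1)Ms_R$ leaves. Its total loss on the sample is 0, or at most 1 for the smoothed minus-log loss. So for the tree returned, $n$ times criterion (1) is at most $2KAs=n^{o(1)}$. Under each of the three losses, two points of different classes in one leaf cost at least 1 together, so an impure tree costs $n^{1-o(1)}$. The tree returned is therefore pure, with at most $2Ks\le s_Re^{\Lambda/2}$ leaves. We accept with probability at least $2/3$.

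- *Unsatisfiable case.* Let $T$ be pure, with its leaves labelled accordingly. Modify the simulation by attaching the noise to times. Draw independent Bernoulli$(p)$ variables $\zeta_1,\dots,\zeta_{h^+}$. Flip the $t$-th main digit read when $\zeta_t=1$, and flip no digit after the first $h^+$.

  Let $\Omega$ be the event that $\zeta$ has exactly $R$ ones, that at most $3\Lambda$ of them lie in its last $2\Delta$ positions, and that the flipped set is sparse for every pattern. For a fixed pattern, the flipped set has the law of a subset of a draw from $\nu$. By (6) and the Chernoff bound,
$$P(\Omega)\ge\frac1{h^++1}-2e^{-\Lambda/5}-MG2^{-\theta}\ge\frac1{2(h^++1)}.$$

  On $\Omega$, every simulated run is the run of $T$ on a sample point, so the query tree labels all patterns correctly. By Lemma 4 it has a long run, and on $\Omega$ this run is rich. Lemma 6 gives $P(\Omega)\le M|T|e^{-\Lambda}/s_R$. Hence $|T|>s_Re^{\Lambda/2}$, and we reject.

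Since $d=o(N)$, the procedure takes time $2^{(C+1)\varepsilon N+o(N)}(k+1)^{\sigma d}$. Apply (5) and let $\varepsilon$ tend to 0. □
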